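# Enumerating Abductive and Contrastive Explanations for Scoring Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** An abductive explanation of an election winner is a minimal part of the rank matrix that guarantees the win. A contrastive explanation is a minimal part whose modification can overturn it. We ask whether either family can be listed on its own, without an NP oracle. For every integer scoring vector, even one given in binary, we show that abductive explanations can be enumerated in incremental polynomial time, and so can their irredundant variant. Contrastive explanations behave differently. For a fixed scoring rule with six distinct weights, it is NP-complete to decide whether a list of them is incomplete. They can nevertheless be enumerated in incremental polynomial time for the Borda rule and for every rule whose integer weights are bounded by a constant.

## 1 Introduction

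Formal explanations justify a decision by pointing to a part of the input that provably accounts for it. Contet, Grandi and Mengin [4] brought them to voting by treating the entries of a rank matrix as the features of a classifier. An abductive explanation (AXp) is then a minimal set of entries that secures the winner. A contrastive explanation (CXp) is a minimal set whose rearrangement can unseat the winner.

One explanation is easy to find, but it is an arbitrary choice among many. An auditor may want alternatives to a certificate that relies on disputed ballots, and an analyst may want all minimal attacks on the result. The enumeration algorithm of [4] calls a SAT solver at every step and produces both families together. This is costly when only one is wanted, since their sizes can differ exponentially (Example 1). We therefore ask: *can each family be listed alone, in time polynomial in the election and in the number of explanations produced?*

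**Our contribution.** Section 3 gives a positive answer for the AXps and the irredundant AXps of every scoring rule. Section 4 shows that the answer for CXps depends on the rule. The table gives the complexity of finding an explanation outside a given list, or of determining that there is none.

| Scoring rule | AXps and irredundant AXps | CXps |
|---|---|---|
| Borda | polynomial | polynomial |
| Integer weights bounded by a constant, such as $k$-approval | polynomial | polynomial |
| Arbitrary integer weights | polynomial | NP-hard, already for one rule |

**Related work.** The closest work is [4]. Its sequels [5, 6] move to tournaments and concentrate on smallest explanations. We know of no earlier output-sensitive bound for either family alone in the rank matrix model.

For general classifiers, AXps are enumerated through their hitting set duality with CXps [10]. When sufficiency can be tested in polynomial time, the *union* of the two families can be listed in incremental quasi-polynomial time [2, 9]. Two-class linear classifiers admit polynomial delay [14], as does a single knapsack constraint [13]. From [13] we borrow the idea of removing the lightest element of a solution. An election, however, imposes one nonlinear constraint for each opponent of the winner.

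The asymmetry we find has a precedent in monotone systems of linear inequalities. Their maximal feasible vectors can be generated in incremental quasi-polynomial time, while generating their minimal infeasible vectors is NP-hard [3]. Elbassioni [8] extends the positive result to several nonlinear systems. We obtain a polynomial bound by using the structure of rank matrices in place of dualization. Finally, our algorithm for CXps uses dynamic programming over score differences, a standard tool for destructive bribery [11].

## 2 Preliminaries

### 2.1 Elections and explanations

A rank matrix $\mathcal R$ has $n$ rows, each a ranking of the same $m\ge2$ candidates. A scoring vector consists of integers $s_1\ge\dots\ge s_m=0$ with $D=s_1>0$. Borda uses $(m-1,\dots,0)$. We write $a_i(x)$ for the weight that candidate $x$ receives in row $i$.

We fix a winner $w$, that is, a candidate of maximum total score, and call the other candidates *rivals*. The margin over a rival $c$ is $M_c=\sum_i(a_i(w)-a_i(c))\ge0$.

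A set of entries is written $Y=(Y_1,\dots,Y_n)$, where $Y_i$ is a set of candidates. It is **safe** if $w$ remains a winner however the members of each $Y_i$ are permuted among their positions. It is **proper** if no $Y_i$ has exactly one member.

**Definition 1** ([4]). An AXp is the complement of a maximal safe set. An irredundant AXp (iAXp) is the complement of a set that is maximal among the proper safe sets. A CXp is a minimal unsafe set.

### 2.2 Necessary winners and safe sets

For a set $A$ of candidates, the *loss* of $w$ and the *gain* of $c$ in row $i$ are
$$\ell_i(A)=a_i(w)-\min_{x\in A}a_i(x),\qquad g_i^c(A)=\max_{x\in A}a_i(x)-a_i(c).$$
The loss is taken to be $0$ if $w\notin A$, and the gain to be $0$ if $c\notin A$. Put
$$f_i^c=\ell_i+g_i^c,\qquad L(Y)=\sum_i\ell_i(Y_i),\qquad f^c(Y)=\sum_i f^c_i(Y_i).$$
These functions are monotone under inclusion. We say that $Y$ **violates** $c$ if $f^c(Y)>M_c$.

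The loss of $w$ and the gain of $c$ can be realised simultaneously. This gives the necessary winner test of [4, Section 2.4], which builds on [12].

**Proposition 1.** *A set is safe if and only if it violates no rival.*

The value $f_i^c(A)$ is unchanged if we keep only $w$, $c$ and the highest and lowest members of $A$. Hence a CXp has at most four entries in each row.

**Example 1.** Under Borda, let $k$ voters rank $w\succ x\succ y$ and $k$ voters rank $x\succ w\succ y$. Then $M_x=0$ and $M_y=3k$. The CXps are the $3k$ pairs formed by $w$ and a lower candidate in one row. A maximal proper safe set has $\{x,y\}$ in the first $k$ rows, and either $\{x,y\}$ or $\{x,w\}$ in each other row. There are thus $2^k$ iAXps.

### 2.3 Enumeration

The problem ANOTHER-AXP takes $\mathcal R$, the scoring vector, $w$ and a list $\mathcal K$ of $K$ AXps. It asks for an AXp outside $\mathcal K$, or for the answer that none exists. ANOTHER-IAXP and ANOTHER-CXP are defined likewise.

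A polynomial algorithm for such a problem gives enumeration in *incremental polynomial time*: the first $K$ explanations are produced in time polynomial in $K$ and the input size. In particular the enumeration is *output-polynomial*, meaning that its total time is polynomial in the sizes of its input and output.

## 3 Enumerating abductive explanations

**Theorem 2.** *ANOTHER-AXP and ANOTHER-IAXP can be solved in deterministic polynomial time, even when the scoring vector is part of the input and written in binary.*

*Proof sketch.* We look for a *target*: a safe set, proper in the case of iAXps, that is not contained in the complement of any listed explanation. A safe set slightly below a minimal target is contained in such a complement, which then reveals much of the target. The proof uses this in four steps.

1. We solve the case in which only one rival can be violated.
2. We reduce to targets whose nonempty rows each consist of $w$ and one lower candidate. Each rival then forbids one group of such pairs from being used in full when $L$ exceeds a threshold.
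3. We restrict the available pairs so that lowering any row of the target completes a forbidden group. The resulting dependencies between rows can be made acyclic.
4. We search upwards, resolving forbidden groups in order of their thresholds. A minimum-cost flow assigns a listed explanation to each surviving node. Nodes at the same depth receive different explanations, so each search tree has width at most $K$.

The complete proof is in Appendix A. ∎

## 4 Enumerating contrastive explanations

### 4.1 A scoring rule with hard enumeration

For $m\ge8$ let $Q=10m$, and consider the rule with vector
$$(\underbrace{2Q+1,\ 2Q+1,\ 2Q}_{\text{tier }2},\ \underbrace{Q+3,\ Q+2,\dots,Q+2}_{\text{tier }1},\ \underbrace{1,\ 0,\ 0}_{\text{tier }0}).\tag{1}$$
Every weight is $Q$ times its tier plus an *offset* between $0$ and $3$.

**Theorem 3.** *For rule (1), it is NP-complete to decide whether there is a CXp outside a given list. Unless P = NP, the CXps of this rule have no output-polynomial enumeration.*

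*Proof.* Membership in NP follows from Proposition 1.

Satisfiability is NP-complete when every clause has three literals and every literal occurs exactly twice [1]. Such a formula has $3r$ variables and $4r$ clauses. Following the graph balancing reduction of [7], take a vertex for each literal and each clause. Join complementary literals by an edge of size 2, and join each clause to its literals by edges of size 1. The graph is cubic and has $15r$ edges.

The formula is satisfiable exactly when every edge can be assigned to an endpoint so that each vertex receives total size at most 2. Indeed, an edge of size 2 marks a false literal, and each clause must send an edge to a literal that is not so marked.

*The election.* The candidates are $w$, a rival $z$, the vertices and some dummies. The *mirror* of a row exchanges the members of tiers 0 and 2. In a row that is not a mirror, every unspecified place in these two tiers goes to a new dummy. All remaining candidates occupy tier 1. The rows are as follows.

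- For each edge $uv$ there is an *edge row* giving weight $1$ to $w$ and $0$ to $u$ and $v$. It gives $z$ weight $2Q$ if the edge has size 2, and $Q+2$ if it has size 1. We add its mirror, in which $w$ gets $2Q$, and $z$ gets $1$ or $Q+3$ respectively.
- Three rows, without mirrors, give $2Q$ to $w$ and $2Q+1$ to $z$.
- There are $39r+1$ rows giving $Q+2$ to $w$ and $2Q+1$ to $z$. Each has a mirror giving $Q+2$ to $w$ and $1$ to $z$.

Thus $n=108r+5\le m$, and
$$M_z=-4\cdot12r-3+2(39r+1)=30r-1.$$

Let $d\ne z$ be a rival. The tiers of any candidate sum to 2 over a row and its mirror. So the tier total of $w$ exceeds that of $d$ by some $\gamma_d\in\{2,3,4\}$, and $\gamma_d=3$ when $d$ is a vertex. The offsets of $w$ sum to $2n-45r-6$. Those of $d$ sum to between $2n-12$ and $3n$, because $d$ is outside tier 1 in at most six rows. Hence
$$\gamma_dQ-3n\le M_d\le\gamma_dQ-39,$$
and $w$ is the winner.

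*Short CXps.* Define $\bar f$ like $f$, with tiers in place of weights. In each row, $f_i^d$ and $Q\bar f_i^d$ differ by at most 6. Since $Q\ge10n$, we obtain three facts, where $d\neq z$.

- If $\bar f^d(Y)<\gamma_d$, then $f^d(Y)\le(\gamma_d-1)Q+6n\le M_d$.
- If $\bar f^d(Y)\ge\gamma_d$, then at most four rows of $Y$ already contribute at least $\gamma_dQ-24>M_d$.
- If $\bar f^z(Y)\ge1$, then one row of $Y$ already violates $z$.

Let $\mathcal K$ consist of all CXps with at most four nonempty rows. These have at most 16 entries, so $\mathcal K$ is computable in polynomial time.

*Other CXps.* Suppose that $Y\notin\mathcal K$ is a CXp. Then $\bar f^z(Y)=0$, and $\bar f^d(Y)<\gamma_d$ for all other rivals. So $Y$ violates $z$, that is, $f^z(Y)\ge30r$.

Outside the edge rows, $w$ has the lowest weight of its tier and $z$ has the highest weight of its tier. These rows therefore contribute nothing to $f^z(Y)$. Each edge row contributes at most 2, hence exactly 2. In that row, $Y$ must then contain $z$ and an endpoint $v$ of the edge. Assign the edge to $v$. Its size is the tier of $z$, so $v$ receives total size at most $\bar f^v(Y)\le2$.

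Conversely, take a valid assignment. In each edge row select $w$, the assigned endpoint, $z$, and a candidate whose weight is one more than that of $z$. The resulting set has $f^z=30r$ and violates no other rival. Any CXp inside it meets all $15r$ edge rows, so it lies outside $\mathcal K$.

Finally, an output-polynomial algorithm would decide whether $\mathcal K$ is complete. Run it for the time allowed for $K$ outputs, and check whether it has stopped with output $\mathcal K$. ∎

### 4.2 Borda and bounded weights

The reduction hides a long CXp in an election with few other CXps. For the classical rules, a CXp that lowers $w$ in many rows forces many other CXps to exist.

**Theorem 4.** *ANOTHER-CXP can be solved in deterministic polynomial time for Borda, and for every scoring rule in which $D$ is bounded by a constant.*

*Proof sketch.* Once we know the set $J$ of rows in which a CXp lowers $w$, dynamic programming lists the corresponding CXps with overhead $2^{|J|}$. An averaging argument either finds a new CXp directly, or shows that this overhead and the number of possible sets $J$ are polynomial in $n$ and $K$. The complete proof is in Appendix B. ∎

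## 5 Conclusions and future work

The abductive explanations of a scoring rule can always be listed without an NP oracle and without listing the contrastive ones. Contrastive explanations can be listed on their own for Borda and $k$-approval, but not efficiently for every scoring rule unless P = NP.

Our polynomials have high degree, and our algorithms store all earlier outputs. We make no claim that they outperform SAT solvers in practice. It remains open whether polynomial delay or polynomial space is achievable, and exactly which scoring rules allow efficient enumeration of CXps.

## Appendix A. Proof of Theorem 2

For AXps every set is called *admissible*, and for iAXps only the proper sets are. Taking complements, we regard $\mathcal K$ as a list of maximal admissible safe sets. A **target** is an admissible safe set contained in no member of $\mathcal K$.

A new explanation exists exactly when a target does. A target is extended to a maximal one greedily, by adding single entries or pairs in empty rows. We assume $K\ge1$, since otherwise the empty set is a target.

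To *test* a set, erase its one-entry rows in the iAXp case and check whether the result is a target. The test succeeds on every safe set that contains a target, and the algorithm stops at the first success.

To *guess* a value is to try all of polynomially many possibilities. Each branch makes a constant number of guesses. We assume that a target exists and show that correct guesses find one within a polynomial time bound. All branches are cut off at that bound, and if none succeeds then $\mathcal K$ is complete.

We write $Y[i\leftarrow A]$ for $Y$ with row $i$ replaced by $A$.

### A.1 One rival

**Lemma 5.** *Given a set $T$ that contains a target and violates no rival except possibly $c$, we can find a target in polynomial time.*

*Proof.* The closure of a nonempty $A\subseteq T_i$ adds every member of $T_i\setminus\{w,c\}$ whose weight lies between the least and greatest weights in $A$. The empty set is its own closure. Closing preserves the *cost* $f_i^c$. Call the closures of admissible subsets *states*. Each row has $O(m^2)$ states, which we sort by cost.

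Closing the rows of a target inside $T$ gives a target. Among targets made of states, let $Y$ minimise the sum of the positions of its states. If every $Y_i$ is first in its list, we know $Y$.

Otherwise let $\delta$ be the least cost difference between a state of $Y$ and its predecessor, attained in row $i$. Replacing $Y_i$ by its predecessor gives an admissible safe set that is not a target. It therefore lies in some $S\in\mathcal K$. Guess $S$, $i$ and $Y_i$, and put $U=(S\cap T)[i\leftarrow Y_i]$. Then $Y\subseteq U\subseteq T$ and $f^c(U)\le M_c+\delta$.

If $\delta=0$, then $U$ is safe. If $f_j^c(Y_j)\le f_j^c(U_j)-\delta$ for some $j\neq i$, then $U[j\leftarrow Y_j]$ is safe, and we guess $j$ and $Y_j$.

In the remaining case, each $Y_j$ with $j\ne i$ costs more than $f_j^c(U_j)-\delta$. Its predecessor, if any, costs at most $f_j^c(Y_j)-\delta\le f_j^c(U_j)-\delta$. So $Y_j$ is the first state above this value, and we again know $Y$. ∎

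### A.2 Menus

A **drop** in row $i$ is a pair $x=\{w,c\}$ of positive *depth* $p(x)=a_i(w)-a_i(c)$. The rival $c$ is its *partner*. An **option** of a row is a drop or the empty set, which has depth 0. We order the options of each row by depth, breaking ties arbitrarily.

A **menu** $E$ specifies a nonempty set $E_i$ of options in each row. A **selection** has exactly one option per row, and selections are compared row by row. A selection $X$ **passes** an option $b$ of row $i$ if $b<X_i$. We abbreviate $X[i\leftarrow b]$ to $X[b]$.

The **class** $P_c$ is the set of drops of $E$ with partner $c$. It has at most one drop per row. Distinct drops of one class are **mates**. Identifying a menu with the union of its options, we have
$$L(E)=\sum_i\max_{x\in E_i}p(x),\qquad f^c(E)=L(E)+\sum_{x\in P_c}p(x).$$
Put $B_c=M_c-\sum_{x\in P_c}p(x)$. Any set of entries that contains $P_c$ and has $L>B_c$ violates $c$.

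Call $E$ **tight** if, for every $c$, no submenu omitting a drop of $P_c$ violates $c$. Submenus of a tight menu are tight, with classes and thresholds recomputed. For a selection $X$ of a tight menu,
$$X\text{ violates }c\iff P_c\subseteq X\text{ and }L(X)>B_c.\tag2$$
If $X$ passes $b$, then $L(X[b])\le L(X)$. So (2) gives the following fact.

> **(∗)** If $X$ passes $b$, and $X[b]$ violates $c$ while $X$ does not, then $b\in P_c$ and all mates of $b$ belong to $X$.

**Lemma 6.** *With correct guesses, we find either a target or a tight menu that has a target among its selections.*

*Proof.* Let $Y$ be an inclusion-minimal target. Every admissible strict subset of $Y$ lies in a member of $\mathcal K$. Suppose first that some $Y_i$ is not an option. There are three cases.

- If $|Y_i|\le2$, its loss is zero and at most one rival gains. Take $S\in\mathcal K$ containing $Y[i\leftarrow\emptyset]$, and let $T=S[i\leftarrow Y_i]$.
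- If some rival $c\in Y_i$ is neither its highest nor its lowest member, take $S\in\mathcal K$ containing $Y[i\leftarrow Y_i\setminus\{c\}]$. Let $T=S[i\leftarrow S_i\cup\{c\}]$.
- Otherwise $Y_i$ consists of three candidates $x\succ w\succ c$. Take $S\in\mathcal K$ containing $Y[i\leftarrow\{w,c\}]$, and let $T=S[i\leftarrow Y_i]$.

In each case $T$ can be guessed, it contains $Y$, and $f^d(T)\le f^d(S)$ for all rivals $d$ but one. Lemma 5 applies.

Now suppose that every $Y_i$ is an option. Let $e$ be a shallowest drop of $Y$, lying in row $i$, with depth $p$ and partner $c_0$. Guess $e$ and a set $S\in\mathcal K$ containing $Y[i\leftarrow\emptyset]$. Let $E_i=\{e\}$. For $j\ne i$, let $E_j$ contain the empty option and all drops inside $S_j$ of depth at least $p$. Then $Y$ is a selection of $E$, and
$$f^c(E)\le M_c+p\quad(c\ne c_0),\qquad f^{c_0}(E)\le M_{c_0}+2p.$$

Omitting a drop of $P_c$ lowers $f^c$ by at least $p$, so only $c_0$ can prevent tightness. If $Y$ omits a drop of $P_{c_0}$, guess it and delete it. Otherwise reduce each row meeting $P_{c_0}$ to its drop in $P_{c_0}$, which no submenu can then omit. In both cases the menu becomes tight. ∎

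### A.3 Rigidity and acyclicity

Let $E$ be tight, and let $Z$ be minimal among its target selections in the row-by-row order. Every safe selection $Z'<Z$ then lies in a member of $\mathcal K$.

We use the following *restriction* twice. Suppose that a safe $Z'<Z$ differs from $Z$ in the set of rows $J$ and lies in $S\in\mathcal K$. Put $\delta=L(Z)-L(Z')$. Let $F$ keep only $Z_j$ in the rows $j\in J$, and only the options contained in $S$ in the other rows. Then $Z$ is a selection of $F$.

> **(∗∗)** A submenu $F'$ of $F$ with $L(F')\le L(F)-\delta$ can violate only partners of the drops $Z_j$ with $j\in J$.

Indeed, $L(F')\le L(S)$. For any other rival $d$, the drops of $F'$ with partner $d$ lie in $S$, so $f^d(F')\le f^d(S)$.

Call $Z$ **rigid** if $Z[b]$ is unsafe for every option $b$ that it passes. Define a digraph on the drops of a menu by $x\to y$ when $y$ is a mate of an option earlier than $x$ in its row.

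**Lemma 7.** *With correct guesses, we find either a target or a submenu in which $Z$ is a rigid selection and whose digraph is acyclic.*

*Proof. Rigidity.* If $Z$ is not rigid, choose a safe $Z'=Z[b]<Z$ with least $\delta$. Guess $b$, the option it replaces and $S$, and form $F$. Let $h_j$ be the greatest depth in $F_j$.

If $\delta=0$, Lemma 5 applies to $F$ by (∗∗). If $p(Z_j)\le h_j-\delta$ for some $j$, it applies after we guess $Z_j$ and reduce row $j$ to it. Otherwise delete from every $F_j$ the options of depth at most $h_j-\delta$. The selection $Z$ survives. Each remaining option that it passes is shallower by less than $\delta$, so $Z$ is now rigid. It stays rigid in submenus.

*Cycles.* By (∗), $Z$ contains the mates of every option it passes. Hence every arc starting in $Z$ ends in $Z$, and every cycle is either inside $Z$ or disjoint from it.

A drop $y\in Z$ has at most one in-neighbour in $Z$, because the earlier option defining the arc must be the unique drop of its class outside $Z$. So a cycle inside $Z$ is determined by any one of its drops.

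For a cycle $x_1\to\dots\to x_r\to x_1$, let $b_k<x_k$ be the mate of $x_{k+1}$ in the row of $x_k$, with indices taken cyclically. Its *cost* is $\sum_k(p(x_k)-p(b_k))$. If the cycle is disjoint from $Z$, then $Z$ passes no $b_k$.

Guess whether $Z$ contains a cycle. If it does not, delete all drops on cycles. If it does, guess one of least cost $\delta$, and obtain $Z'$ by replacing each $x_k$ by $b_k$. The class of $b_k$ is not contained in $Z'$, which omits $x_{k+1}$. So $Z'$ is safe by (2).

Guess $S$ and form $F$. Since $F$ omits every $b_k$, tightness and (∗∗) show that every submenu $F'$ with $L(F')\le L(F)-\delta$ is safe. Starting from $F$, repeat the following while the current menu has a cycle.

- If the cycle has two drops in one row, or costs less than $\delta$, it is disjoint from $Z$. Delete its drops.
- Otherwise test the submenu that omits, in each row of the cycle, all options later than its $b_k$. This submenu is safe, and it contains $Z$ if the cycle is disjoint from $Z$. So if the test fails, the cycle lies in $Z$. Reduce its rows to its drops.

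Each iteration deletes an option and preserves $Z$. ∎

### A.4 The search

Fix the menu given by Lemma 7. Order the rivals by nondecreasing $B_c$, breaking ties arbitrarily, and write $\prec$ for this order. The **type** $\tau(X)$ of an unsafe selection is the first rival it violates. By (2), $X$ contains no class $P_d$ with $d\prec\tau(X)$. Guess the initial segment $H=\{c:B_c<L(Z)\}$.

A **witness** for a selection $X$ is a selection $W\ge X$ such that:

- $W$ contains the mates of every option that $X$ passes;
- $W$ contains no class $P_c$ with $c\in H$;
- $L(W)\le B_c$ for every $c\notin H$.

Witnesses are safe by (2), and $Z$ is a witness for every $X\le Z$.

We can find a witness, or rule one out, by minimum-cost flow. The condition $W\ge X$ and the first condition restrict the options of each row. Each row sends one unit through a remaining option, at cost equal to its depth. The drops of $P_c$ share a capacity of $|P_c|-1$ when $c\in H$. We then check the last condition on a cheapest integral flow.

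Call $X$ **viable** if it has a witness. We test each computed witness, so we may assume that it lies in some $S(X)\in\mathcal K$.

> **(∗∗∗)** If viable selections $X$ and $X'$ pass distinct drops of $P_c$, and $L(X)>B_c$, then $S(X)\ne S(X')$.

Otherwise this safe set would contain all of $P_c$ and have $L>B_c$.

The **tree** of a selection $\pi$ has root $\pi$. Safe nodes are leaves. The children of an unsafe node $X$ are obtained by replacing one drop of $P_{\tau(X)}$ by the next option of its row. Nodes that are not viable are discarded.

**Lemma 8.** *The tree of $\pi$ has polynomial size. It contains every selection $Y$ with $\pi\le Y\le Z$ for which there is a rival $c$ such that:*

1. *$L(\pi)>B_c$;*
2. *$Y$ violates no rival $d\preceq c$;*
3. *$Y[b]$ violates some rival $d\preceq c$ whenever $\pi_i\le b<Y_i$.*

*Proof.* The depth is at most $nm$. Take two nodes at the same depth, and let their last common ancestor have type $d$. They pass distinct drops of $P_d$, and both have $L>B_d$. By (∗∗∗), each level has at most $K$ nodes.

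Now let $X<Y$ be a node. By acyclicity, among the rows where $X$ and $Y$ differ there is a row $i$ such that $Y_i$ has no arc to a drop of $Y$ in another such row. Put $b=X_i$. By (∗), its partner is some $d\preceq c$ and its mates lie in $Y$. By the choice of $i$, they also lie in $X$.

Since $L(X)>B_c\ge B_d$, the selection $X$ violates $d$, and so $\tau(X)\preceq c$. The class $P_{\tau(X)}$ is not contained in $Y$, as $Y$ would then violate $\tau(X)$. Advancing one of its drops outside $Y$ gives a child that is at most $Y$, and hence viable. Repeating this step reaches $Y$. ∎

It remains to find suitable roots. A **corner** of an unsafe selection $X$ is a selection $\pi\le X$ such that $X[b]$ violates a rival $d\prec\tau(X)$ whenever $\pi_i\le b<X_i$. Call $X$ **critical** if it is minimal among the selections of its type.

**Lemma 9.** *We can compute a list $\Pi$ of polynomial size containing a corner of every critical $X\le Z$.*

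*Proof.* Let $c=\tau(X)$. In the rows meeting $P_c$, let $\pi$ take the drops of $P_c$.

Suppose that $X$ passes $b$ in another row. Then $X[b]$ contains $P_c$ but does not have type $c$. Either it violates an earlier rival, or it has $L\le B_c$ and is safe. If no such $X[b]$ is safe, taking the first option in all remaining rows completes a corner.

Otherwise choose such a safe $X[b]$, with $b$ in row $i$, minimising $\delta=p(X_i)-p(b)$. As $X[b]<Z$, it lies in some $S\in\mathcal K$. Put $\pi_i=X_i$. For each remaining row $j$, let $h_j\ge p(X_j)$ be the greatest depth of an option of the menu contained in $S_j$. Since $S$ is safe and contains $P_c$,
$$L(X)-\delta+h_j-p(X_j)\le L(S)\le B_c<L(X).$$
Thus $p(X_j)>h_j-\delta$. Let $\pi_j$ be the first option of depth greater than $h_j-\delta$.

Any $b'$ with $\pi_j\le b'<X_j$ is shallower than $X_j$ by less than $\delta$. Hence $X[b']$ is not safe, and it violates a rival before $c$. So $\pi$ is a corner. It is determined by $c$, $S$, $X_i$ and $b$, which have polynomially many possible values. ∎

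**Lemma 10.** *Let $X$ and $X'$ be viable selections of the same type $c$, with a common corner and with $S(X)=S(X')$. Then $X=X'$.*

*Proof.* Suppose, by symmetry, that $b=X_i<X'_i$. By the corner property and (∗), the partner of $b$ is some $d\prec c$, and its mates lie in $X'$. Since $X$ does not contain $P_d$, some mate $y=X'_j$ is not in $X$.

Now $X'$ passes $b$ and $L(X)>B_d$, so $X$ cannot pass $y$ by (∗∗∗). Hence $X_j<X'_j$, and $X'_i\to X'_j$ is an arc. Repeating the argument gives an infinite walk in an acyclic digraph. ∎

*Proof of Theorem 2.* Apply Lemmas 6 and 7. Let $\bot$ be the selection of first options. Add it to $\Pi$, and start with $\mathcal F=\{\bot\}$.

For every $X\in\mathcal F$ and $\pi\in\Pi$, build the tree of their row-by-row maximum $X\vee\pi$. Test its nodes, and add to $\mathcal F$ each unsafe node that has a corner in $\Pi$. Continue until all pairs have been treated. Lemma 10 gives $|\mathcal F|\le1+mK|\Pi|$, so this takes polynomial time.

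We show by induction on the type that every critical $Y\le Z$ enters $\mathcal F$. Let $\pi\in\Pi$ be a corner of $Y$. If $Y=\pi$, it is the root of the tree of $\bot\vee\pi$.

Otherwise let $c$ be the last of the types of the selections $Y[b]$ with $\pi_i\le b<Y_i$. Then $c\prec\tau(Y)$. Below such a selection of type $c$ lies a critical selection $X$ of type $c$, which enters $\mathcal F$ by induction. We have $X\vee\pi\le Y$ and $L(X\vee\pi)>B_c$. By Lemma 8, the tree of $X\vee\pi$ contains $Y$.

Finally, apply the same argument to $Y=Z$ and $\pi=\bot$. Here $Z$ is safe, and every $Z[b]$ under consideration is unsafe by rigidity. So $Z$ occurs in a tree, and its test succeeds. ∎

## Appendix B. Proof of Theorem 4

Here $\mathcal K$ is a list of $K\ge1$ CXps, a first one being found greedily. Put $M=\min_cM_c$ and $I=\{i:a_i(w)>0\}$. Let $N$ be the number of subsets of $I$ with at most $M$ elements.

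**Lemma 11.** *For Borda, or for bounded $D$, there is a constant $C$ such that in polynomial time we either find a new CXp or conclude that $N\le(2nK)^C$.*

*Proof.* Assume $n\ge6$ and $M\ge1$, as otherwise $N\le32$.

Suppose we have $t$ sets lying in distinct rows, and integers $q\le u$ with $1\le u\le t/2$. Suppose also that the union of any $q$ of the sets is safe, and the union of any $u+1$ is unsafe. Choose $u+1$ of them uniformly at random. A CXp inside their union must meet at least $q+1$ of them. So a fixed CXp lies in the union with probability at most
$$\prod_{j=0}^{q}\frac{u+1-j}{t-j}=\frac{u+1}{t-q}\prod_{j=0}^{q-1}\frac{u-j}{t-j}\le2\left(\frac ut\right)^q.$$

If $2K(u/t)^q<1$, the method of conditional expectations finds such a union containing no member of $\mathcal K$. The conditional probabilities it needs are ratios of binomial coefficients. Shrinking the union gives a new CXp. Otherwise $(t/u)^{q+1}\le2nK$. It therefore suffices to choose the sets so that $N\le(t/u)^{C(q+1)}$.

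*Case 1: $2M\le|I|$.* Take a shallowest drop in each row of $I$. Its depth is at most the largest difference $g$ between consecutive weights, which is bounded for our rules. We can use $t=|I|$, $u=M$ and $q=\lfloor M/(2g)\rfloor$. Then
$$N\le(et/M)^M\le(t/u)^{3M}\le(t/u)^{6g(q+1)}.$$

In the other cases we use $N\le2^{|I|}$, so it is enough to have $|I|\le C(q+1)$.

*Case 2: $2M>|I|$, and either $D$ is bounded or $M\ge nD/24$.* Take the $n$ full rows, with $u=\lfloor n/2\rfloor$ and $q=\lfloor M/(2D)\rfloor$. A row contributes at most $2D$ to $f^c$, so $q$ rows are safe.

The quantity $f_i^c-(a_i(w)-a_i(c))$ equals $D$ on a full row and is always at least $-D$. Its sum over all rows is $f^c-M_c$, so $u+1$ full rows are unsafe. Finally, $|I|<4D(q+1)$, and if $M\ge nD/24$ then $|I|\le n<48(q+1)$.

*Case 3: the rule is Borda, $2M>|I|$ and $M<nD/24$.* The winner scores at least $nD/2$. Hence $|I|\ge n/2$, and some $t\ge n/3$ rows have $a_i(w)\ge\lceil D/4\rceil$.

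Put $h=\lceil6M/n\rceil$. Then $h\le\lceil D/4\rceil$, and $h<12M/n$ because $M>n/4$. Take the drop of depth $h$ in each of these rows, with $u=\lfloor t/2\rfloor$ and $q=\lfloor M/(2h)\rfloor$. We have $2qh\le M<(u+1)h$ and $n<24(q+1)$. ∎

**Lemma 12.** *We can list $K+1$ distinct CXps, or all of them if there are fewer, in time polynomial in $n$, $m$, $D$, $N$ and $K$.*

*Proof.* Let $Y$ be a CXp violating $c$, and let $J\subseteq I$ be its set of rows with positive loss. Emptying a row of $J$ leaves a safe set, so $|J|\le M+1$. There are thus at most $(n+1)N$ choices of $J$, and $2^{|J|}\le2N$. We try all values of $c$, $J$, $\lambda=L(Y)$ and $\varphi=f^c(Y)>M_c$.

A rival $d\ne c$ has positive gain in row $i$ only if $i\in J$ and $d$ is the lowest member of $Y_i$. Otherwise removing $d$ from that row would preserve $f^c$. Call the rows of $J$ whose lowest member is $d$ the *block* of $d$. A block may be empty.

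Encode $Y$ by listing its rows block by block, in a fixed order of the rivals and by increasing index within a block, followed by the rows outside $J$. Each row has $O(m^4)$ possible contents. The restrictions above can be checked row by row.

An unsafe set is a CXp exactly when, for every rival $d$, removing any one entry lowers $f^d$ by at least the *excess* $f^d(Y)-M_d$. For $d=c$, this is checked row by row using $\varphi$. For $d\ne c$, the excess is $\lambda-M_d$ plus the gain of $d$ in its block. Outside that block, removing an entry lowers $f^d$ exactly as much as it lowers $L$.

An automaton can therefore check the encoding while storing only:

- the current row and block, and the subset of $J$ already read;
- the running totals of $L$ and $f^c$, and the gain in the current block;
- the largest excess of a rival other than $c$ whose block is finished;
- the least decrease of $L$ caused by removing an entry of a finished block;
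- the least decreases of $L$ and of $f^d$ caused by removing an entry of the current block $d$.

When a block ends, its excess is compared with its own entries and with those of earlier blocks. Later entries are compared with the stored largest excess. At the end, the totals are compared with $\lambda$ and $\varphi$.

This automaton is deterministic and acyclic, and has $2^{|J|}\operatorname{poly}(n,m,D)$ states. Its accepting paths correspond bijectively to the CXps with the chosen parameters. After deleting the states that cannot reach acceptance, depth-first search lists these paths with polynomial delay. Each CXp occurs for fewer than $m$ choices of the parameters, which proves the bound. ∎

*Proof of Theorem 4.* Apply Lemma 11. If it finds no new CXp, then $N$ is polynomial in $n$ and $K$, while $D$ is constant or equal to $m-1$. Lemma 12 then either produces a CXp outside $\mathcal K$ or shows that $\mathcal K$ is complete. ∎
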